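# Rate-Optimal Component Weights for Feature Selection in Gaussian Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**—When sparse principal component analysis (SPCA) selects features using several components, the components must be weighted. We determine the optimal weights, up to constant factors, for exact selection in the Gaussian spiked covariance model with known noise variance. There are $d$ features, at most $k$ of them relevant, $n\gtrsim\log d$ samples, and at most $r$ components of arbitrary strengths. A component of strength $\lambda$ can be given weight of order $1+\lambda\sqrt{n/\log d}$. It earns the further weight $n\lambda^2/\big((1+\lambda)\sqrt{(r+\log d)\log d}\big)$ once $\lambda$ exceeds $\sqrt{k/n}$, a threshold that we locate within a factor $1\pm\varepsilon$. An exponential-time selector attains these weights without knowing $k$, $r$ or the strengths. No selector attains larger ones, provided $2\le r\le k\le d/2$ and the weights reach order $k/r$. As a consequence, selection with two unequal components can need polynomially more samples than selection with one. For $n\gtrsim k^2\log d$, a polynomial-time selector attains the same weights with the threshold raised to order $k\sqrt{\log d/n}$.

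**Index Terms**—Sparse principal component analysis, Feature selection, Spiked covariance model, Minimax sample complexity

## 1 Introduction

Principal component analysis summarizes a dataset by a few directions of large variance. SPCA asks these directions to involve few features, so it also serves as a tool for feature selection. With one component, features are ranked by the size of their loadings. With several, a loading on a strong component has to be compared with a loading on a weak one.

Tan et al. [1] observed that the usual $\ell_1$-penalized formulation treats all components alike, so that a redundant component brings in redundant features. Their two-stage method ranks feature $j$ by $\sum_i\sigma_i|V_{ji}|$, where $\sigma_i$ is the singular value of component $i$, and it works well in their experiments. This leaves a basic question: how much *should* a component of a given strength count?

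We study this question for $n$ independent samples from

$$N(0,\;I_d+V\Lambda V^{\mathsf T}),\qquad V^{\mathsf T}V=I,\qquad \Lambda=\mathrm{diag}(\lambda_i)\succ0. \tag{1}$$

The matrix $V$ has at most $r$ columns. The set $S$ of its nonzero rows, the *relevant features*, has size at most $k$. A weight function $w:(0,\infty)\to[0,\infty)$ gives feature $j$ the *importance*

$$I_j(w)=\sum_i w(\lambda_i)V_{ji}^2. \tag{2}$$

Leverage scores and explained variances are of this form. Let $\mathcal P(w)$ be the class of models (1) in which $I_j(w)\ge1$ for all $j\in S$. A larger $w$ admits fainter features, so we seek the largest $w$ for which $S$ can be recovered throughout $\mathcal P(w)$.

Write $L=\log d$, $D=\sqrt{L(L+r)}$ and $t_*=\sqrt{k/n}$. The answer is given by the function

$$W_t(\lambda)=1+\lambda\sqrt{\frac nL}+\frac{n\lambda^2}{(1+\lambda)D}\,\mathbf 1\{\lambda\ge t\} \tag{3}$$

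with $t\approx t_*$. Our contributions, all for model (1) with $n\gtrsim L$, are as follows.

- We give an exhaustive-search selector that recovers $S$ whenever $w\le c\,W_{(1+\varepsilon)t_*}$. It needs no eigengap, no bound on the ratio of strengths, and no knowledge of $k$ or $r$.
- We prove that every selector fails if $w\ge C\,W_{(1-\varepsilon)t_*}$ at even one strength. This assumes that $d$ is large, $2\le r\le k\le d/2$, and $w$ reaches $Ck/r$ somewhere.
- For $n\gtrsim k^2L$, we give a polynomial-time selector that attains (3) with $t\asymp k\sqrt{L/n}$.
- We derive minimax sample sizes for two natural notions of importance. For one of them, a second component can multiply the sample size by $\sqrt{k/L}$, while all further components together cost only a constant factor.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the selectors and the main theorems. Section 5 derives the sample sizes, and Section 6 concludes. The proofs are in the appendices.

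## 2 Related Studies

Feature selection is best understood for one component. Johnstone and Lu [2] screened features by their variances. For loadings of equal magnitude and fixed strength, Amini and Wainwright [3] showed that this screening takes order $k^2\log d$ samples, whereas the information-theoretic limit has order $k\log d$. Xu et al. [4] gave guarantees that depend on the profile of the loadings. Reductions from planted clique indicate that the gap between $k$ and $k^2$ is computational [5], [6].

For several components, Lei and Vu [7] and Gu et al. [8] gave sufficient conditions for support recovery by Fantope-based estimators. Deshpande and Montanari [9] did so for covariance thresholding. Birnbaum et al. [10] and Ma [11] enlarged an initial set found by variance screening, as our Algorithm 2 does. Cai et al. [12] and Vu and Lei [13] found minimax rates for the different problem of estimating the principal subspace.

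The value $t_*$ is the spectral threshold [14], [15] of the relevant block of the data. For boundedly many components, Bloemendal et al. [16] described the sample eigenvectors in much finer detail than we need.

We borrow several tools. Splitting the data by adding and subtracting Gaussian noise appears in [12] and [6]. Chi-square tests over a family of subspaces are studied in [17]. The scale $L+\sqrt{rL}$ is familiar from group selection with known factors [18]. We also use bidiagonal matrix models [19], [20] and second-moment calculations like those in [21].

Our results differ from these studies in two ways. 1) The multi-component recovery guarantees above require every targeted component to be strong enough to estimate. We allow any mixture of strong components and components too weak to estimate. 2) We give matching necessary and sufficient conditions for general weight functions and growing $r$. We know of no earlier result of this kind.

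## 3 Notations

We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A standard Gaussian matrix has independent $N(0,1)$ entries. Scalar functions act on symmetric matrices through their eigenvalues, and

$$f_t(\mu)=\frac{\mu}{1+\mu}\,\mathbf 1\{\mu\ge t\}.$$

Throughout, $d\ge3$, $1\le r\le k$, and $\varepsilon\in(0,1)$ is fixed. The positive constants $c,C,c_0,C_1,\dots$ depend only on $\varepsilon$. Unnumbered constants may change from line to line. A *selector* is a possibly randomized map from the data to a set of features.

## 4 Feature Selection with Several Components

The $n\times d$ data matrix of model (1) can be written as

$$X=UA^{\mathsf T}+Z,\qquad A=V\Lambda^{1/2},$$

where $U$ and $Z$ are independent standard Gaussian matrices. We pad $A$ with zero columns so that it has $r$ columns. Let $a_j\in\mathbb R^r$ be its $j$th row, and let $A_T$ consist of the rows in a set $T$.

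### 4.1 A Cross-Validated Feature Score

Put $\eta=\varepsilon/4$, draw an independent standard Gaussian matrix $E$, and form

$$Y=\sqrt{1-\eta}\,X+\sqrt\eta\,E,\qquad Y'=\sqrt\eta\,X-\sqrt{1-\eta}\,E. \tag{4}$$

The two copies carry rescaled versions of the same signal. Their noise matrices are independent and standard Gaussian.

For a set $T$ of features and $1\le q\le\min(|T|,n)$, let $P_{T,q}$ project onto the $q$ leading left singular vectors of the submatrix of $Y$ with columns $T$. We also always allow $q=n$, with $P_{T,n}=I_n$. With $y'_j$ denoting column $j$ of $Y'$, define

$$s_j(T)=\max_q\frac{|P_{T,q}\,y_j'|^2-q}{\sqrt{L(L+q)}}. \tag{5}$$

Feature $j$ *passes for $T$* if $s_j(T)\ge15$.

For $j\in T$, replacing $y'_j$ by column $j$ of $Y$ would turn the squared norm in (5) into $\sum_{i\le q}\hat\sigma_i^2\hat V_{ji}^2$. Thus (5) is a cross-validated relative of the score in [1]. The maximum over $q$ removes the need to choose a number of components.

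### 4.2 Selection by a Self-Certifying Set

The score is most useful when $T=S$, but $S$ is unknown. Call $T$ *self-certifying* if each of its members passes for $T$.

**Algorithm 1** Largest Self-Certifying Set

```
Require: Data X and ε.
1: Form Y and Y' by (4).
2: Return a self-certifying set of maximum size.
```

Although the search covers $2^d$ sets, it costs only a constant factor in the threshold. A competitor that is at least as large as $S$ and has $m$ irrelevant members omits at most $m$ relevant ones. There are at most $d^{2m}$ such competitors, and each needs $m$ independent unlikely events.

### 4.3 Multi-Stage Selection

A cheaper method grows the set from nothing. Its first stage is variance screening. Each later stage uses the components of the features found so far.

**Algorithm 2** Multi-Stage Selection

```
Require: Data X and ε.
1: Form Y and Y' by (4). Set T = ∅.
2: Add to T all features that pass for T.
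3: If T has changed, go to step 2. Otherwise return T.
```

### 4.4 Recovery Analysis

We first show that the weights (3) are attained.

**Theorem 1.** *There is a constant $C$ with the following property. In model (1), suppose that $n\ge CL$ and*

$$I_j\big(W_{(1+\varepsilon)t_*}\big)\ge C\qquad\text{for all } j\in S.$$

*Then Algorithm 1 returns $S$ with probability at least $1-1/d$.*

The proof is in Appendices A–C. The main difficulty is that a feature may load much more heavily on weak components than on the strong ones that make it important. An operator-norm perturbation bound cannot rule out cancellation between the two parts. Lemma 2 rules it out for every spectrum.

Next we show that the weights cannot be improved.

**Theorem 2.** *There is a constant $C$ with the following property. Let $d\ge C$, $n\ge CL$ and $2\le k\le d/2$. Suppose that one of the following holds for some $\lambda>0$:*

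*(a) $w(\lambda)\ge C\,W_0(\lambda)$;*

*(b) $w(\lambda)\ge C\,W_{(1-\varepsilon)t_*}(\lambda)$, $r\ge2$, and $w(\lambda_0)\ge Ck/r$ for some $\lambda_0>0$.*

*Then every selector fails to return $S$ with probability at least $1/2$ on some model in $\mathcal P(w)$. This model uses only the strength $\lambda$ in case (a), and only $\lambda$ and $\lambda_0$ in case (b).*

The proof is in Appendix D. The condition on $\lambda_0$ is mild. Since $\sum_jI_j(w)=\sum_iw(\lambda_i)$, the class contains a model with $k$ relevant features only if $w$ reaches $k/r$.

When $n\ge k\gg L+r$, the two theorems show that the optimal weight jumps by a factor of order $\sqrt{k/(L+r)}$ at $t_*$. Below this threshold, a component is worth only the variance that it adds to a feature.

**Theorem 3.** *There is a constant $C$ with the following property. In model (1) with $n\ge CL$, the output $\hat S$ of Algorithm 2 satisfies both statements below with probability at least $1-1/d$.*

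*(i) $\{j:|a_j|^2\ge C\sqrt{L/n}\}\subseteq\hat S\subseteq S$.*

*(ii) If $n\ge Ck^2L$ and $I_j(W_t)\ge C$ for all $j\in S$, where $t=Ck\sqrt{L/n}$, then $\hat S=S$.*

The proof is in Appendix C.

### 4.5 Complexity Analysis

Algorithm 1 takes exponential time. Algorithm 2 always takes polynomial time. On the event $\hat S\subseteq S$, it runs for at most $k+1$ stages. Each stage costs $O(ndk)$ operations and one singular value decomposition of a matrix with at most $k$ columns. The $d\times d$ covariance matrix is never formed.

Up to a logarithm, the threshold in Theorem 3 is the conjectured computational threshold for one component [5], [6]. We do not prove a computational lower bound.

## 5 Sample Sizes for Two Notions of Importance

For a class of models, let $n^*$ be the least $n$ at which some selector has failure probability below $1/2$ on the whole class. In this section $d$ is sufficiently large, $2\le k\le d/2$, and all constants are absolute. The proofs are in Appendix E.

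### 5.1 Comparison of One and Several Components

Consider

$$\omega_j=\sum_i\frac{\lambda_i^2}{1+\lambda_i}V_{ji}^2 .$$

This is the variance of the best predictor of the signal in feature $j$, given one sample and all the parameters.

**Corollary 1.** *For $0<\omega\le c$, consider the models with $\omega_j\ge\omega$ for all $j\in S$. Then*

$$n^*\asymp\frac L\omega\quad\text{if } r=1,\qquad\qquad n^*\asymp\min\Big\{\frac{\sqrt{L(L+k)}}{\omega},\ \frac L{\omega^2}\Big\}\quad\text{if } 2\le r\le k.$$

For example, take $k\ge L$ and $\omega=1/k$. One component needs the familiar order $k\log d$ of samples. Two components need order $k^{3/2}\sqrt{\log d}$, even with unlimited computation. That many samples also suffice for $k$ components.

### 5.2 Results under an Eigengap and a Leverage Condition

**Corollary 2.** *Let $r\ge2$ and $0<\tau\le cr/k$. Consider the models in which all strengths are at least $\lambda$ and all nonzero rows of $V$ have squared norm at least $\tau$. Then*

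$$n^*\asymp\min\Big\{\frac{L}{\lambda^2\tau^2},\ \ \frac{k}{\lambda^2}+\frac{(1+\lambda)D}{\lambda^2\tau}\Big\},$$

*provided that the right side is at least $CL$. If also $\tau\ge\sqrt{L/k}$, Algorithm 2 attains this rate.*

The last regime is nonempty once $r\ge C\sqrt{kL}$. There the minimax rate has no computational gap.

## 6 Conclusions

In the Gaussian spiked model, under the conditions of Theorems 1 and 2, the value of a component for exact feature selection is given by (3) up to constants. One selector attains it without being told the number of components, and a multi-stage version attains it in polynomial time with a higher threshold when $n\gtrsim k^2\log d$. The analysis uses Gaussian noise of known variance, and its exact recovery guarantees require every relevant feature to be important. Sharp constants and unequal noise variances remain open.

## Appendix A: Basic Properties of the Score

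We use four standard facts. In (F1)–(F3), each one-sided bound fails with probability at most $e^{-x}$.

- **(F1)** [22] If $\xi$ is chi-square with $q$ degrees of freedom and noncentrality $\nu$, then $-2\sqrt{(q+2\nu)x}\le\xi-q-\nu\le2\sqrt{(q+2\nu)x}+2x$.
- **(F2)** [23] For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie between $\sqrt a-\sqrt b-\sqrt{2x}$ and $\sqrt a+\sqrt b+\sqrt{2x}$.
- **(F3)** An $\ell$-Lipschitz function of a standard Gaussian vector lies within $\ell\sqrt{2x}$ of its mean.
- **(F4)** If $\phi$ is $\ell$-Lipschitz and $K,K'$ are symmetric, then $\|\phi(K)-\phi(K')\|_F\le\ell\|K-K'\|_F$. This follows by writing both differences in the eigenbasis of $K$ on the left and that of $K'$ on the right.

Set $C_1=204/\eta$. Call a relevant feature *loud* if $|a_j|^2\ge C_1\sqrt{L/n}$, and *quiet* otherwise.

**Lemma 1.** *(i) Condition on $Y$ and the relevant columns of $Y'$. For any fixed $T$, the irrelevant features pass for $T$ independently, each with probability at most $d^{-5}$.*

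*(ii) Fix $T$, an allowed $q$, and $J\subseteq S$ with $|J|=m\ge1$. The probability that*

$$\eta\|P_{T,q}UA_J^{\mathsf T}\|_F^2\ge72m\sqrt{L(L+q)} \tag{6}$$

*holds but no member of $J$ passes for $T$ using this $q$ is at most $d^{-5m}$.*

*(iii) If $n\ge80L$, then with probability at least $1-2d^{-4}$ every loud feature passes for every $T$.*

*Proof.* (i) The irrelevant columns of $Y'$ remain independent standard Gaussian vectors. Apply (F1) with $x=7L$, noting that $2\sqrt{7qL}+14L<15\sqrt{L(L+q)}$. There are at most $d+1$ values of $q$.

(ii) Given $U$ and $Y$, the sum $\sum_{j\in J}|P_{T,q}y_j'|^2$ is chi-square with $qm$ degrees of freedom. Its noncentrality $\nu$ is the left side of (6). By (F1) with $x=5mL$, the sum is at least $qm+\nu/2-2\sqrt{qmx}-4x$, except with probability $d^{-5m}$. Under (6) this is at least $m\big(q+15\sqrt{L(L+q)}\big)$.

(iii) By (F1), $|Ua_j|^2\ge n|a_j|^2/2$ except with probability $d^{-5}$. For a loud feature this gives (6) with $J=\{j\}$ and $q=n$. The test with $q=n$ does not depend on $T$. Take a union bound over $j$. ∎

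## Appendix B: A Bound for Sample Components without an Eigengap

The notation in this appendix is local to it.

**Lemma 2.** *There are constants $c_0,c,C$ with the following property. Let $Y=UB^{\mathsf T}+Z$ be $n\times p$, where $B\in\mathbb R^{p\times r}$ is fixed and $U,Z$ are independent standard Gaussian matrices. Let $P$ project onto its $\min(r,p)$ leading left singular vectors. Suppose that*

$$x\ge5,\qquad\kappa\ge p,\qquad r+x\le c_0\min(n,\kappa).$$

*Fix $N\in\mathbb R^{r\times m}$, and put $t=\sqrt{\kappa/n}$ and $\Omega=\mathrm{tr}\big(N^{\mathsf T}f_{(1+\varepsilon)t}(B^{\mathsf T}B)N\big)$. Then with probability at least $1-6e^{-x}$,*

$$\|PUN\|_F\ge c\sqrt{n\Omega}-C\sqrt{x(1+1/t)}\,\|N\|.$$

*Proof.* We may assume $\Omega>0$. Put $\zeta=\sqrt{(r+x)/\min(n,\kappa)}\le\sqrt{c_0}$. The constant $c_0$ is chosen last.

**Step 1: Reduction.** After rotating the columns of $Y$ and $U$, we may take $B$ diagonal, with nonzero entries $\sqrt{\mu_1},\dots,\sqrt{\mu_{r_1}}$, where $r_1\le\min(r,p)$. Put $\Gamma=\mathrm{diag}(\mu_1,\dots,\mu_{r_1})$ and $\Sigma=I+BB^{\mathsf T}$. Then $Y=G\Sigma^{1/2}$ with $G$ standard Gaussian. Let $G_0=[g_1,\dots,g_{r_1}]$ consist of the first $r_1$ columns of $G$.

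Gaussian regression gives $\mathbb E[U\mid Y]N=G_0H$, where row $h_i$ of $H$ is $\sqrt{\mu_i/(1+\mu_i)}$ times row $i$ of $N$. Call $i$ *strong* if $\mu_i\ge(1+\varepsilon)t$. Then

$$\Omega=\sum_{i\text{ strong}}|h_i|^2,\qquad\|H\|^2\le\Omega+\min(1,2t)\|N\|^2. \tag{7}$$

The residual $U-\mathbb E[U\mid Y]$ is independent of $Y$. Its rows are independent Gaussian vectors with covariance at most $I$. Taking the inner product of $PUN$ with the unit matrix in the direction of $PG_0H$ therefore shows that, except with probability $e^{-x}$,

$$\|PUN\|_F\ge\|PG_0H\|_F-\sqrt{2x}\,\|N\|. \tag{8}$$

Put $\rho_+=(\sqrt n+\sqrt p+\sqrt{2x})^2$. Let $\mathcal G$ be the set of matrices $G$ such that

- the spectrum of $GG^{\mathsf T}$ lies in $[(\sqrt p-\sqrt n-\sqrt{2x})_+^2,\ \rho_+]$, and
- the singular values of $G_0$ lie in $[\sqrt n/2,\ 2\sqrt n]$.

By (F2), $\mathbb P(G\notin\mathcal G)\le4e^{-x}<0.03$.

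Let $\delta=\varepsilon^2/16$. Let $\phi$ equal $0$ below $\rho_+$, equal $1$ above $\rho_++\delta nt$, and be linear in between. Define

$$K=YY^{\mathsf T}=GG^{\mathsf T}+G_0\Gamma G_0^{\mathsf T},\qquad F(G)=\|\phi(K)G_0H\|_F.$$

On $\mathcal G$, at most $r_1$ eigenvalues of $K$ exceed $\rho_+$. Hence $\phi(K)^2\preceq P$ and $F(G)\le\|PG_0H\|_F$.

**Step 2: A Lipschitz bound that does not depend on the strengths.** Put $s=n+\sqrt{n\kappa}=n(1+t)$. On $\mathcal G$, the spectrum of $GG^{\mathsf T}$ lies in $[p-4s,p+4s]$. So $Q=GG^{\mathsf T}-(p-5s)I$ satisfies $sI\preceq Q\preceq9sI$. Let

$$R=\big(K-(p-5s)I\big)^{-1}=(Q+G_0\Gamma G_0^{\mathsf T})^{-1}.$$

Then $\|R\|\le1/s$ and $\|RG\|\le2/\sqrt n$. The identity

$$RG_0\Gamma=Q^{-1}G_0\big(\Gamma^{-1}+G_0^{\mathsf T}Q^{-1}G_0\big)^{-1}$$

gives $\|RG_0\Gamma\|\le(2\sqrt n/s)(36s/n)$. Therefore $\|RG\Sigma\|\le74/\sqrt n$.

For $G,\tilde G\in\mathcal G$, the resolvent identity reads

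$$R-\tilde R=R(\tilde G-G)(\tilde R\tilde G\Sigma)^{\mathsf T}+(RG\Sigma)(\tilde G-G)^{\mathsf T}\tilde R.$$

Thus $\|R-\tilde R\|_F\le148\|G-\tilde G\|_F/(s\sqrt n)$. As a function of $1/(y-p+5s)>0$, the value $\phi(y)$ has Lipschitz constant at most $(10s)^2/(\delta nt)$. By (F4),

$$\|\phi(K)-\phi(\tilde K)\|_F\le C(1+1/t)\,n^{-1/2}\,\|G-\tilde G\|_F.$$

Since $\|G_0H\|\le2\sqrt n\|H\|$ and $\|\phi(K)\|\le1$, the function $F$ is Lipschitz on $\mathcal G$ with constant

$$\ell=C(1+1/t)\|H\|. \tag{9}$$

**Step 3: Each strong component is visible.** We claim that for every strong $i$,

$$\mathbb P\big(|\phi(K)g_i|^2\ge cn\big)\ge1/2. \tag{10}$$

We construct an approximate eigenvector of $K$. Write $\mu=\mu_i$, and note that $n\mu\ge\sqrt{n\kappa}$. Condition on the other $r_1-1$ columns of $G_0$. Let $\mathcal O$ be their orthogonal complement, of dimension $n'=n-r_1+1$.

Form the matrix whose first column is $\sqrt{1+\mu}\,g_i$ and whose other columns are the $p'=p-r_1$ pure noise columns of $Y$. Its projections $Y_{\mathcal O}$ and $Y_\perp$ onto $\mathcal O$ and $\mathcal O^\perp$ are independent. For $z\in\mathcal O$,

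$$Kz=Y_{\mathcal O}Y_{\mathcal O}^{\mathsf T}z+Y_\perp Y_{\mathcal O}^{\mathsf T}z. \tag{11}$$

Gaussian bidiagonalization [19], [20] gives an orthonormal basis $z_1,z_2,\dots$ of $\mathcal O$, depending only on $Y_{\mathcal O}$, with $z_1$ along the projection of $g_i$. In this basis $Y_{\mathcal O}Y_{\mathcal O}^{\mathsf T}$ is tridiagonal. Its diagonal entries are $\alpha_l^2+\beta_l^2$ and its off-diagonal entries are $\beta_l\alpha_{l+1}$, where, until the rows or columns are exhausted,

$$\alpha_1^2\sim(1+\mu)\chi^2_{n'},\qquad\alpha_l^2\sim\chi^2_{n'-l+1}\ \ (l\ge2),\qquad\beta_l^2\sim\chi^2_{p'-l+1}.$$

Compare it with the nominal tridiagonal matrix that has diagonal entries $n+p'$, off-diagonal entries $\sqrt{np'}$, and an extra $n\mu$ in position $(1,1)$. Fix an integer $M$, to be chosen in terms of $\varepsilon$, and suppose first that $p'\ge M$. Each entry in the first $M$ columns differs from its nominal value, in root mean square, by at most

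$$C_M\big[(1+\mu)(\sqrt n+r)+\sqrt p\,(1+r/\sqrt n)\big]\le C_M\,\zeta\,n\mu.$$

Set

$$\varrho=\frac{\sqrt{p'/n}}{\mu}\le\frac1{1+\varepsilon},\qquad z=\sum_{l\le M}\varrho^{\,l-1}z_l,\qquad\theta=n+p'+n\mu+\frac{p'}\mu.$$

For the nominal matrix, $z$ satisfies the eigenvector equation with eigenvalue $\theta$ in all rows except $M$ and $M+1$. The residual has norm at most $2n\mu\varrho^M$.

The first coordinate of $Y_{\mathcal O}^{\mathsf T}z$ is $\alpha_1$. By independence, the last term of (11) has mean squared norm at most

$$r\,\mathbb E\big[|Y_{\mathcal O}^{\mathsf T}z|^2+\mu\alpha_1^2\big]\le C_M\,r\big(n(1+\mu)^2+p\big)\le C_M(\zeta n\mu)^2.$$

Markov's inequality now gives, with probability at least $0.9$,

$$|(K-\theta I)z|\le\big(2(1+\varepsilon)^{-M}+C_M\zeta\big)\,n\mu. \tag{12}$$

If $p'<M$, take $z=z_1$ instead. The same argument gives (12), because then $\varrho\le\sqrt{M/\kappa}\le\sqrt M\,\zeta$.

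Next, $\theta-(\sqrt n+\sqrt{p'})^2=n\mu(1-\varrho)^2\ge\varepsilon^2n\mu/4$. Also $\rho_+-(\sqrt n+\sqrt{p'})^2\le C\zeta\sqrt{n\kappa}$. For small $c_0$, it follows that $\theta$ exceeds $\rho_++\delta nt$ by at least $\varepsilon^2n\mu/8$. Choose $M$ large and then $c_0$ small. Inequality (12) then implies $|(I-\phi(K))z|\le1/8$.

With probability at least $0.9$, we also have $|g_i|\le2\sqrt n$ and $\langle z,g_i\rangle=\langle z_1,g_i\rangle\ge0.9\sqrt n$. On both events, $\langle z,\phi(K)g_i\rangle\ge\sqrt n/2$. Since $|z|^2\le M$, this proves (10).

**Step 4: No cancellation.** By (10), the strong indices with $|\phi(K)g_i|^2\ge cn$ carry at least half of the weight $\Omega$ in expectation. So they carry at least a quarter of it with probability at least $1/3$. Hence, with probability at least $0.3$,

$$G\in\mathcal G\qquad\text{and}\qquad\Psi:=\sum_{i\le r_1}|h_i|^2\,|\phi(K)g_i|^2\ge cn\Omega.$$

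Multiply the columns $g_i$ by independent random signs $\sigma_i$. This preserves the law of $G$, the set $\mathcal G$, the matrix $K$ and the value $\Psi$. It turns $F$ into $\|\sum_i\sigma_i\phi(K)g_ih_i^{\mathsf T}\|_F$. Over the signs, $F^2$ has mean $\Psi$ and second moment at most $3\Psi^2$. By the Paley–Zygmund inequality, $F^2\ge\Psi/2$ with conditional probability at least $1/12$. Thus

$$\mathbb P\big(G\in\mathcal G,\ F(G)\ge c\sqrt{n\Omega}\big)\ge1/40.$$

Extend $F$ from $\mathcal G$ to an $\ell$-Lipschitz function on all matrices. Since $e^{-9/2}<1/40$, (F3) shows that the extension has mean at least $c\sqrt{n\Omega}-3\ell$. Apply (F3) again. Except with probability $5e^{-x}$, we have $G\in\mathcal G$ and

$$F(G)\ge c\sqrt{n\Omega}-(3+\sqrt{2x})\,\ell.$$

Finally, $x(1+1/t)^2\le4\zeta^2n$ and $(1+1/t)\min(1,2t)\le3$. So (7) and (9) give

$$x\ell^2\le C\zeta^2n\Omega+Cx(1+1/t)\|N\|^2.$$

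For small $c_0$, the first term is absorbed into the main term. Combining with (8) proves the lemma. ∎

## Appendix C: Proofs of Theorems 1 and 3

From now on, $c_0\le1$ is the constant of Lemma 2 with $\varepsilon/2$ in place of $\varepsilon$.

**Lemma 3.** *There is a constant $C_2$ with the following property. Fix $T,J\subseteq S$ with $|J|=m\ge1$. Let $\kappa\ge k$ satisfy $r+5mL\le c_0\min(n,\kappa)$, and put $t=\sqrt{\kappa/n}$ and $N=A_J^{\mathsf T}$. Suppose that*

$$(1+1/t)\|N\|^2\le2C_1,\qquad n\,\mathrm{tr}\big(N^{\mathsf T}f_{(1+\varepsilon)t}(A_T^{\mathsf T}A_T)N\big)\ge C_2\,mD.$$

*Then some member of $J$ passes for $T$, except with probability $7d^{-5m}$.*

*Proof.* The second hypothesis forces $T\ne\emptyset$. Apply Lemma 2 with $B=\sqrt{1-\eta}\,A_T$ and $x=5mL$. Since $(1-\eta)(1+\varepsilon)\ge1+\varepsilon/2$, we have

$$f_{(1+\varepsilon/2)t}\big((1-\eta)\mu\big)\ge\tfrac12f_{(1+\varepsilon)t}(\mu).$$

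With $q=\min(r,|T|)$, we obtain

$$\|P_{T,q}UN\|_F\ge c\sqrt{C_2mD}-C\sqrt{mL},$$

except with probability $6d^{-5m}$. As $D\ge L$, this implies (6) for large $C_2$. Apply Lemma 1(ii). ∎

We also record a consequence of (3). Rows of $V$ have norm at most one, so every quiet feature satisfies

$$n\,a_j^{\mathsf T}f_t(A^{\mathsf T}A)\,a_j\ge\big(I_j(W_t)-1-C_1\big)D\qquad\text{for all } t\ge0. \tag{13}$$

**Proof of Theorem 1.** A set $T\ne S$ with $|T|\ge|S|$ has some number $m\ge1$ of irrelevant members, and omits at most $m$ relevant ones. For each $m$ there are at most $d^m(|S|+1)^m\le d^{2m}$ such sets. By Lemma 1(i), the probability that any of them is self-certifying is at most $\sum_{m\ge1}d^{-3m}\le2d^{-3}$.

It remains to show that $S$ is self-certifying. Loud features are covered by Lemma 1(iii). Let $j$ be quiet. By (13), we can arrange that

$$n\,a_j^{\mathsf T}f_{(1+\varepsilon)t_*}(A^{\mathsf T}A)\,a_j\ge C_3D, \tag{14}$$

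with $C_3$ as large as we wish. The left side is at most $n|a_j|^2\le C_1\sqrt{nL}$. For large $C_3$, this forces $r+5L\le c_0n$.

Take $\kappa=\max\{k,(r+5L)/c_0\}$ and $t=\sqrt{\kappa/n}$. Strengths in $[(1+\varepsilon)t_*,(1+\varepsilon)t)$ exist only if $\kappa>k$. In that case they contribute at most

$$2tn|a_j|^2\le2C_1\sqrt{\kappa L}\le2C_1\sqrt{5/c_0}\,D$$

to (14). So, for large $C_3$, the second hypothesis of Lemma 3 holds with $T=S$ and $J=\{j\}$. The first holds because

$$(1+1/t)|a_j|^2\le C_1\big(\sqrt{L/n}+\sqrt{L/\kappa}\big)\le2C_1.$$

Thus $j$ passes for $S$, except with probability $7d^{-5}$. The total failure probability is at most $2d^{-3}+9d^{-4}\le1/d$. ∎

For Algorithm 2, we need the missing features to remain important on average when components are computed without them.

**Lemma 4.** *Let $\Gamma\succeq0$ and $\Theta=\Gamma+NN^{\mathsf T}$, with $\|N\|^2\le t$ and $t>0$. Then*

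$$\mathrm{tr}\big(N^{\mathsf T}f_{2t}(\Gamma)N\big)\ge\tfrac16\,\mathrm{tr}\big(N^{\mathsf T}f_{4t}(\Theta)N\big).$$

*Proof.* Let $H=f_{4t}(\Theta)^{1/2}$, and let $\Pi$ project onto the eigenspaces of $\Gamma$ with eigenvalues below $2t$. Then

$$(\Pi H)\Theta-\Gamma(\Pi H)=\Pi NN^{\mathsf T}H.$$

Write this in the eigenbases of $\Gamma$ and $\Theta$. The nonzero entries of $\Pi H$ pair eigenvalues that differ by at least $2t$, so

$$\|\Pi H\|_F\le\frac{\|N\|\,\|N^{\mathsf T}H\|_F}{2t}.$$

Hence $\|N^{\mathsf T}\Pi H\|_F\le\frac12\|N^{\mathsf T}H\|_F$, and therefore $\|N^{\mathsf T}(I-\Pi)H\|_F^2\ge\frac14\|N^{\mathsf T}H\|_F^2$.

The function $f_0$ is operator monotone, so $H^2\preceq f_0(\Theta)\preceq f_0(\Gamma+tI)$. This gives $(I-\Pi)H^2(I-\Pi)\preceq\frac32f_{2t}(\Gamma)$. Combining the two bounds proves the lemma. ∎

**Proof of Theorem 3.** Consider the run of Algorithm 2 in which only relevant features may be added. It visits at most $k+1$ sets, all determined by the relevant columns of $Y$ and $Y'$. By Lemma 1(i), no irrelevant feature passes for any of these sets, except with probability $2d^{-3}$. On this event the true run coincides with the restricted one. Together with Lemma 1(iii), this proves (i).

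For (ii), take $\kappa=C_4k^2L$ with $C_4=\max\{C_1^2,6/c_0\}$, and put $t_0=\sqrt{\kappa/n}$. For large $C$, we have $t_0\le1$ and $4t_0\le Ck\sqrt{L/n}$.

Fix a set $J$ of $m\ge1$ quiet features, and put $T=S\setminus J$ and $N=A_J^{\mathsf T}$. Then

$$\|N\|^2\le C_1k\sqrt{L/n}\le t_0,\qquad r+5mL\le6kL\le c_0\kappa\le c_0n.$$

Since $A^{\mathsf T}A=A_T^{\mathsf T}A_T+NN^{\mathsf T}$, Lemma 4 and (13) give

$$n\,\mathrm{tr}\big(N^{\mathsf T}f_{2t_0}(A_T^{\mathsf T}A_T)N\big)\ge\tfrac16(C-1-C_1)\,mD.$$

Both hypotheses of Lemma 3 therefore hold for large $C$. A union bound over all such $J$ costs at most $\sum_{m\ge1}7d^{-4m}\le8d^{-4}$. Outside this event, the algorithm cannot stop at a proper subset of $S$ that contains all loud features. With (i), this gives $\hat S=S$. The total failure probability is at most $2d^{-3}+10d^{-4}\le1/d$. ∎

## Appendix D: Proof of Theorem 2

Put $\tau=1/w(\lambda)$. Under either hypothesis,

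$$\tau\le1/C,\qquad n\lambda^2\tau^2\le L/C^2. \tag{15}$$

In both constructions, $S$ consists of a fixed set of *anchors* and one hidden feature $j$. We choose $j$ uniformly from the at least $d/2$ remaining features, and we draw the loadings at random. Let $\mathbb P_j$ be the resulting mixture law of the data, and let $\mathbb P_0$ be a reference law that does not depend on $j$. Fano's and Jensen's inequalities show that every selector has average failure probability at least

$$1-\frac{\log2+\max_j\log\Xi_j}{\log(d/2)},\qquad\Xi_j=\mathbb E_0\Big(\frac{d\mathbb P_j}{d\mathbb P_0}\Big)^2. \tag{16}$$

If $s$ is the inner product of two independent uniform unit vectors in $\mathbb R^p$, then

$$\mathbb E\,e^{ys}\le e^{y^2/(2p)}\quad(y\in\mathbb R),\qquad\mathbb E\,e^{\gamma ps^2/2}\le(1-\gamma)^{-1/2}\quad(0\le\gamma<1). \tag{17}$$

Both bounds hold because $s$ is symmetric and its even moments are at most those of $N(0,1/p)$.

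**Case (a).** Take $r'=\min(r,k-1)\ge r/2$ anchors, and let $I_{\mathcal A}$ be the coordinate projection onto them. Draw a uniform unit vector $\xi$ supported on the anchors. Set

$$y=\sqrt{1-\tau}\,e_j-\sqrt\tau\,\xi,\qquad V\Lambda V^{\mathsf T}=\lambda\big(I_{\mathcal A}+e_je_j^{\mathsf T}-yy^{\mathsf T}\big).$$

This model has $r'$ components, all of strength $\lambda$. Row $j$ of $V$ has squared norm $\tau$, and each anchor row has squared norm at least $1-\tau\ge\tau$. So the model lies in $\mathcal P(w)$.

Let $\mathbb P_0$ have covariance $I+\lambda I_{\mathcal A}$. After whitening by this matrix, the model has covariance $I+\Delta_\xi$, where

$$\Delta_\xi=a\,e_je_j^{\mathsf T}+b\,(e_j\xi^{\mathsf T}+\xi e_j^{\mathsf T})-a'\xi\xi^{\mathsf T},$$

$$a=\lambda\tau,\qquad a'=\frac{a}{1+\lambda},\qquad b^2=\frac{\lambda^2\tau(1-\tau)}{1+\lambda}.$$

By (15), $a',b^2\le a\le1/C$, so $\|\Delta_\xi\|<1$. For an independent copy $\xi'$, the Gaussian integral gives $\Xi_j=\mathbb E\det(I-\Delta_\xi\Delta_{\xi'})^{-n/2}$. With $s=\langle\xi,\xi'\rangle$, a $2\times2$ calculation yields

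$$\det(I-\Delta_\xi\Delta_{\xi'})=1-h+(aa'+b^2)^2s^2\ge1-h,\qquad h=a^2+2b^2s+a'^2s^2.$$

Since $|h|\le4a\le1/2$, we have $-\log(1-h)\le h+h^2\le2b^2s+18a^2$. By (17) and $|s|\le1$,

$$\log\Xi_j\le9na^2+\min\Big\{nb^2,\ \frac{(nb^2)^2}{2r'}\Big\}.$$

Hypothesis (a) gives $nb^2\le D/C$. Use the first entry of the minimum when $r\le L$ and the second when $r>L$. With (15), this gives $\log\Xi_j\le11L/C$. So (16) exceeds $1/2$ for large $C$.

**Case (b).** If $\lambda\ge(1-\varepsilon)t_*$, case (a) applies. If $\lambda<t_*$ and $k\le L$, then $n\lambda^2/D\le\lambda\sqrt{n/L}$, and case (a) applies with $C/2$. We may therefore assume that $\lambda<(1-\varepsilon)t_*$ and $k>L\ge3/\varepsilon$.

Take $k-1$ anchors and divide them evenly into $r_0=\lceil\varepsilon r/4\rceil\le r-1$ groups. Give each group a component of strength $\lambda_0$ with equal loadings. Each group has size at most $8k/(\varepsilon r)\le w(\lambda_0)$, so every anchor has importance at least one. Let $\mathbb P_0$ be the model with only these components.

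The vectors supported on the anchors and orthogonal to these components form a space of dimension $p=k-1-r_0\ge(1-\varepsilon)k$. Draw a uniform unit vector $\xi$ in this space. Add one component of strength $\lambda$, with loading vector

$$v=\sqrt\tau\,e_j+\sqrt{1-\tau}\,\xi.$$

The resulting model lies in $\mathcal P(w)$. Its data matrix is a draw from $\mathbb P_0$ plus $\sqrt\lambda\,uv^{\mathsf T}$, where $u\sim N(0,I_n)$.

Condition on $|u|^2\le(1+\varepsilon/3)n$. This event is independent of $j$ and has probability at least $0.9$. Define $\mathbb P_j$ under this conditioning. The covariance matrix of $\mathbb P_0$ fixes $v$, and $u$ remains rotationally invariant. For independent copies $(u,v)$ and $(u',v')$, (17) therefore gives

$$\Xi_j=\mathbb E\exp\big(\lambda\langle u,u'\rangle\langle v,v'\rangle\big)\le\mathbb E\exp\Big(\tfrac12(1+\varepsilon/3)^2\,n\lambda^2\langle v,v'\rangle^2\Big).$$

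With $s=\langle\xi,\xi'\rangle$, we have $\langle v,v'\rangle^2\le(1+3/\varepsilon)\tau^2+(1+\varepsilon/3)s^2$. Also $n\lambda^2\le(1-\varepsilon)p$. Put $\gamma=(1+\varepsilon/3)^3(1-\varepsilon)<1$. By (15) and (17),

$$\log\Xi_j\le\frac{4L}{\varepsilon C^2}-\frac12\log(1-\gamma).$$

For large $C$, (16) is at least $0.9$. Removing the conditioning leaves an average failure probability of at least $0.81$. ∎

## Appendix E: Proofs of the Corollaries

Take $\varepsilon=1/4$, and let $\bar n$ denote the claimed order of $n^*$. A selector may discard samples, so for the lower bounds it suffices to prove failure at $n=\lfloor c'\bar n\rfloor$ for a small constant $c'$. The hypotheses of each corollary ensure that this $n$ meets the requirement $n\ge CL$ of Theorem 2.

**Proof of Corollary 1.** The class is $\mathcal P(w)$ with $w(\lambda)=\lambda^2/((1+\lambda)\omega)$.

For the upper bounds we apply Theorem 1 in three cases.

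- If $n\ge CL/\omega^2$, then $w(\lambda)\le\lambda/\omega$ is a small multiple of $\lambda\sqrt{n/L}$.
- If $n\ge C\sqrt{L(L+k)}/\omega$, then for $\lambda\ge2t_*$ the weight is a small multiple of the last term of (3). For $\lambda<2t_*$, it is at most $2t_*\lambda/\omega$, a small multiple of $\lambda\sqrt{n/L}$.
- If $r=1$ and $n\ge CL/\omega$, summing $\omega_j\ge\omega$ over $S$ gives $\lambda_1^2\ge|S|\omega\ge4|S|/n$. Theorem 1 then applies with $k=|S|$.

For the lower bounds, suppose first that $r=1$ or $k\le L$. Then $\bar n\asymp L/\omega$. Since $W_0(1)\le3n/L$ and $w(1)=1/(2\omega)$, Theorem 2(a) applies with $\lambda=1$.

Otherwise take $\lambda=\min(1,t_*/2)$. Then $\lambda\sqrt{n/L}\ge1/2$, so $W_{3t_*/4}(\lambda)\le3\lambda\sqrt{n/L}$. Hence

$$\frac{w(\lambda)}{W_{3t_*/4}(\lambda)}\ge\frac1{6\omega}\min\Big\{\sqrt{\frac Ln},\ \frac{\sqrt{kL}}{2n}\Big\}.$$

This is large when $c'$ is small. As $w$ is unbounded, Theorem 2(b) applies. ∎

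**Proof of Corollary 2.** The function $W_t(\cdot)$ is nondecreasing, so $I_j(W_t)\ge\tau W_t(\lambda)$ for all $j\in S$. If $n\ge C\bar n$, then either $\tau\lambda\sqrt{n/L}$ is large, or $\lambda\ge2t_*$ and $\tau n\lambda^2/((1+\lambda)D)$ is large. Theorem 1 gives the upper bound.

If $n\le c'\bar n$, then $\tau$ and $\tau\lambda\sqrt{n/L}$ are small. Moreover, either $\lambda<t_*/2$ or $\tau n\lambda^2/((1+\lambda)D)$ is small. Apply Theorem 2(b) with $w=\tau^{-1}\mathbf 1_{[\lambda,\infty)}$ and $\lambda_0=\lambda$. Its hard models have all strengths equal to $\lambda$, so they belong to the stated class.

Finally, if $\tau\ge\sqrt{L/k}$, then $\bar n=L/(\lambda\tau)^2$. For $n\ge C\bar n$, every relevant feature satisfies $|a_j|^2\ge\lambda\tau\ge\sqrt{CL/n}$. Theorem 3(i) then gives $\hat S=S$. ∎
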